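\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,fullpage}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\conv}{\mathsf{conv}\,}
\newcommand{\clconv}{\mathsf{clconv}\,}
\newcommand{\aff}{\mathsf{aff}\,}
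\newcommand{\tr}{\mathsf{tr}\,}
\newcommand{\ptr}{\mathsf{ptr}\,}
\newcommand{\xc}{\mathsf{xc}}
\newcommand{\Ent}{\mathsf{H}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}

\title{On the Size of Semidefinite Formulations\\ of Convexified Spectral Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a FTvN system, the convex hull of a spectral set is known to be described by a convex constraint on an auxiliary spectrum and one majorization constraint. For vectors in $\R^n$, sorting networks model majorization with $O(n\log n)$ linear inequalities. We determine its cost for matrices. The smallest semidefinite formulation has size $\Theta(n^2)$ for the eigenvalues of $n\times n$ symmetric matrices, and $\Theta(n\sqrt{mn})$ for the singular values of $m\times n$ matrices with $m\ge n$. The lower bounds assume no symmetry of the formulation, and hold even if linear and second-order cone constraints are free. They also apply to explicit spectral sets given by $\lfloor n/2\rfloor$ points or $\lfloor n/2\rfloor$ linear inequalities. In particular, Goemans' formulation of majorization has no matrix analogue. The proof differentiates a positive semidefinite factorization at a generic point and compares the three flattenings of the resulting four-way tensor.
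\end{abstract}

\section{Introduction}\label{sec:intro}

This work asks how large a semidefinite program must be in order to express the convex hull of a spectral set. We first recall the setting. A map $\lambda:\V\to\W$ between finite-dimensional real inner-product spaces forms a \emph{FTvN system}~\cite{Gowda} if
\begin{equation}\label{eq:ftvn}
\max\{\ip{c}{x}:\lambda(x)=u\}=\ip{\lambda(c)}{u}\qquad\text{for all } c\in\V \text{ and } u\in\cK:=\lambda(\V).
\end{equation}
We study the two principal matrix examples. In both of them $\W=\R^n$, and $\V$ carries the trace inner product.
\begin{enumerate}[label=(E\arabic*)]
\item\label{E1} $\V=\Sym^n$, and $\lambda(X)$ lists the eigenvalues of $X$ in non-increasing order. Here we put $m:=n$.
\item\label{E2} $\V=\R^{m\times n}$ with $m\ge n$, and $\lambda(X)$ lists the singular values of $X$ in non-increasing order.
\end{enumerate}
A \emph{spectral set} is a set of the form $\lambda^{-1}(\cC)$ with $\cC\subseteq\W$. Extending results of Kim, Tawarmalani and Richard~\cite{KTR} for invariant sets, Zhao~\cite[Theorem~3.2]{Zhao} proved that whenever $\cC\cap\cK\ne\emptyset$,
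\begin{equation}\label{eq:zhao}
\conv\lambda^{-1}(\cC)=\{X\in\V:\ \exists\,u\in\conv(\cC\cap\cK)\ \text{ s.t. }\ (X,u)\in\cM\},
\end{equation}
where, with $\cK^\circ$ denoting the polar cone of $\cK$,
\begin{equation}\label{eq:M}
\cM:=\{(X,u)\in\V\times\W:\ \lambda(X)-u\in\cK^\circ\}.
\end{equation}
We call $\cM$ the \emph{majorization cone}. Write $\sigma_k(X):=\lambda_1(X)+\dots+\lambda_k(X)$. In~\ref{E2}, the cone $\cM$ is given by the $n$ Ky Fan constraints $\sigma_k(X)\le u_1+\dots+u_k$. The same holds in~\ref{E1}, with equality for $k=n$.

The cone $\cM$ is the only part of~\eqref{eq:zhao} that involves the matrix variable, and it does not depend on $\cC$. A compact formulation of $\cM$ would therefore serve all spectral sets at once. The standard formulation treats the Ky Fan constraints one at a time, spending two matrix inequalities on each~\cite[Section~4.2]{BTN}. In this way Sanyal and Saunderson~\cite[Theorem~4.2]{SS} showed that, in~\ref{E1}, a semidefinite formulation of $\conv(\cC\cap\cK)$ yields one of $\conv\lambda^{-1}(\cC)$ whose size is larger by $2n^2-2n-2$. Thus a problem in one matrix of order $n$ becomes a semidefinite program of total order about $2n^2$.

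For vectors, that is, when $\lambda$ sorts the entries of $x\in\R^n$, the corresponding quadratic formulation is far from optimal. Goemans~\cite{Goemans} used sorting networks to describe the permutahedron by $O(n\log n)$ linear inequalities. Kaibel and Pashkovich~\cite{KP} extended this to convex hulls of orbits of polytopes, and the same device models the majorization constraint in~\cite{KTR}. Since many properties of invariant sets transfer to their spectral sets, one may hope for a similar saving for matrices.

To our knowledge, the known lower bounds leave room for such a saving. Dimension, chains of faces and algebraic degree (see~\cite{survey,FS}), and the obstructions to small blocks in~\cite{Fawzi,Averkov}, have only given bounds of order at most $n$ for $\cM$ in~\ref{E1}. The exponential bounds in~\cite[Section~3]{SS} concern formulations without auxiliary variables. The methods for combinatorial polytopes, such as~\cite{LRS}, need a hard polytope to start from, and the diagonal section of $\cM$ is easy by the results just mentioned. We show that the saving is impossible.

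\subsection{Main Contributions}

We make three contributions.
\begin{enumerate}[label=(\alph*)]
\item We prove a lower bound for every convex set whose slack function contains that of the Ky Fan inequalities (cf.~Theorem~\ref{thm:main}). It applies to arbitrary semidefinite formulations, even when they are supplemented by any number of linear and second-order cone constraints.
\item We show that the semidefinite extension complexity of $\cM$ is $\Theta(n^2)$ in~\ref{E1} and $\Theta(n\sqrt{mn})$ in~\ref{E2} (cf.~Theorem~\ref{thm:cone}). In~\ref{E1}, the standard formulation is thus optimal up to a constant factor. In~\ref{E2} with $m\gg n$, the standard size $\Theta(mn)$ is not optimal, and we give a formulation of the optimal order.
\item We exhibit simple sets $\cC$ for which $\conv\lambda^{-1}(\cC)$ has the same complexity as $\cM$ (cf.~Theorem~\ref{thm:sets}). Hence no other convexification improves on~\eqref{eq:zhao} by more than a constant factor in the worst case, and small formulations do not transfer from invariant sets to spectral sets (cf.~Corollary~\ref{cor:transfer}).
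\end{enumerate}

\subsection{Notations}

Let $[n]:=\{1,\dots,n\}$. We write $e_i$ for the standard basis vectors and $\one_k:=e_1+\dots+e_k$, with the dimension determined by the context. For a matrix or an array, $\|\cdot\|$ is the Frobenius norm, while $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$ are the operator and nuclear norms. The positive semidefinite cone is $\Sym^N_+$, the block-diagonal matrix with blocks $X$ and $Y$ is $X\oplus Y$, and $\delta_{pq}$ is the Kronecker symbol. A second-order cone is a set $\{(x_0,x)\in\R\times\R^d:\|x\|\le x_0\}$ with $d\ge1$. From now on, $(\V,\W,\lambda)$ is one of the systems~\ref{E1} and~\ref{E2}.

\section{Preliminaries}\label{sec:prelim}

We collect the definitions and the standard results on which Section~\ref{sec:res} relies.

\begin{definition}[Lift]\label{def:lift}
A \emph{lift of size $N$} of a convex set $\cS$ is a description
\[
\cS=\{z:\ \exists\,y\ \text{ s.t. }\ L(z,y)\in\Sym^N_+\ \text{ and }\ L_c(z,y)\in\cL_c\ \text{ for all } c\},
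\]
where $c$ ranges over a finite set, the maps $L$ and $L_c$ are affine, and each $\cL_c$ is a second-order cone. The constraints $L_c(z,y)\in\cL_c$ include linear equations and inequalities as special cases. We write $\xc_0(\cS)$ for the least size of a lift of $\cS$, and $\xc(\cS)$ for the least size of a lift in which all these constraints are linear equations.
\end{definition}

Thus $\xc$ is the usual semidefinite extension complexity, and $\xc_0\le\xc$. A formulation with several matrix inequalities has size equal to the sum of their orders. We prove lower bounds for $\xc_0$ and upper bounds for $\xc$.

The first lemma is a form of the factorization theorem of Gouveia, Parrilo and Thomas~\cite{GPT}, which extends that of Yannakakis~\cite{Yann}. A proof of this form is given in Appendix~\ref{app}.

\begin{lemma}\label{lem:fact}
Let $\cS$ have a lift of size $N$, and let $\cO$ be a semialgebraic set. Let $(z_Q)_{Q\in\cO}$ be a semialgebraic family of points of $\cS$, and $(f_P)_{P\in\cO}$ a semialgebraic family of affine functions with $\min_{\cS}f_P=0$. Then there are semialgebraic maps $A,B:\cO\to\Sym^N_+$ and $\alpha_c,\beta_c:\cO\to\cL_c$ such that
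\[
f_P(z_Q)=\ip{A(P)}{B(Q)}+\textstyle\sum_c\ip{\alpha_c(P)}{\beta_c(Q)}\qquad\text{for all }P,Q\in\cO.
\]
\end{lemma}

\begin{lemma}[{\cite[Chapters~6 and~7]{vdD}}]\label{lem:sa}
A semialgebraic set-valued map with nonempty values has a semialgebraic selection. A semialgebraic map on a smooth semialgebraic manifold is $C^1$ on a dense open subset.
\end{lemma}

A four-way array $\phi=(\phi_{ij\mu\nu})$ can be viewed as a matrix in three balanced ways, called \emph{flattenings}. For instance, the flattening $(i,j)|(\mu,\nu)$ has rows indexed by $(i,j)$ and columns indexed by $(\mu,\nu)$. The next lemma also follows from a rank inequality conjectured in~\cite{CHLW} and proved in~\cite{SCSH}. We derive it from the strong subadditivity of entropy.

\begin{lemma}\label{lem:tensor}
Suppose that the flattening $(i,j)|(\mu,\nu)$ of $\phi$ has operator norm at most $1$. Let $\rho$ and $\rho'$ be the ranks of the flattenings $(j,\mu)|(i,\nu)$ and $(i,\mu)|(j,\nu)$. Then $\|\phi\|^2\le\rho\rho'$.
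\end{lemma}

\begin{proof}
Assume $\phi\neq0$, and number the indices $i,j,\mu,\nu$ as $1,2,3,4$. For $E\subseteq[4]$, let $\Phi_E$ be the flattening of $\phi/\|\phi\|$ whose rows are given by the indices in $E$. Let $\Ent(E)$ be the von Neumann entropy of the reduced state $\Phi_E\Phi_E^\top$, that is, the Shannon entropy of its eigenvalues. Then $\Ent(E)=\Ent([4]\setminus E)\le\log\operatorname{rank}\Phi_E$. Strong subadditivity~\cite{LR} states that
\[
\Ent(E)+\Ent(E')\ge\Ent(E\cap E')+\Ent(E\cup E')\qquad\text{for all }E,E'\subseteq[4].
\]
Applying it twice, we obtain
\[
\log\rho+\log\rho'\ge\Ent(14)+\Ent(13)\ge\Ent(1)+\Ent(134)=\Ent(1)+\Ent(2)\ge\Ent(12).
\]
All eigenvalues of $\Phi_{12}\Phi_{12}^\top$ are at most $\|\phi\|^{-2}$, and hence $\Ent(12)\ge\log\|\phi\|^2$.
\end{proof}

Finally, we describe the orbits on which the argument takes place. Let $\cG$ be the compact group of isometries of $\V$ given by $X\mapsto UXU^\top$ in~\ref{E1} and by $X\mapsto UXV^\top$ in~\ref{E2}, where $U$ and $V$ are orthogonal. For $k\in[n]$, put
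\[
Z_k:=\textstyle\sum_{i\le k}e_ie_i^\top\in\V,\qquad \cO_k:=\lambda^{-1}(\one_k)=\{gZ_k:g\in\cG\}.
\]
The compact manifold $\cO_k$ consists of the orthogonal projectors of rank $k$ in~\ref{E1}, and of the partial isometries of rank $k$ in~\ref{E2}. By~\eqref{eq:ftvn},
\begin{equation}\label{eq:kyfan}
\sigma_k(X)=\max\{\ip{P}{X}:P\in\cO_k\}.
\end{equation}
The slack of the inequality $\ip{P}{X}\le\sigma_k(X)$ at a point $Q\in\cO_l$ is
\[
\Delta(P,Q):=\min\{k,l\}-\ip{P}{Q}\ \ge 0\qquad(P\in\cO_k,\ Q\in\cO_l).
\]
Note that $\Delta(gZ_k,gZ_l)=0$ for all $g\in\cG$ and $k,l\in[n]$.

\begin{definition}[Realization]\label{def:realize}
Let $\cI\subseteq[n]$ and $\cO_\cI:=\bigcup_{k\in\cI}\cO_k$. A convex set $\cS$, in any Euclidean space, \emph{realizes} $\cI$ if there are semialgebraic families of points $z_Q\in\cS$ and of affine functions $f_P$, nonnegative on $\cS$, such that $f_P(z_Q)=\Delta(P,Q)$ for all $P,Q\in\cO_\cI$.
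\end{definition}

For $i\in[n]$ and $j\in[m]$ with $i<j$, let $\Omega_{ij}:=e_je_i^\top-e_ie_j^\top\in\R^{m\times m}$. Let $\Omega'_{ij}$ be its leading $n\times n$ submatrix, which is zero if $j>n$. Define an operator $J_{ij}$ on $\V$ and a matrix $F_{ij}\in\V$ by
\[
J_{ij}X:=\Omega_{ij}X-X\Omega'_{ij},\qquad
F_{ij}:=\begin{cases}e_je_i^\top+e_ie_j^\top,& j\le n,\\ e_je_i^\top,& j>n.\end{cases}
\]
For $i\ge j$, put $J_{ij}:=0$. Every linear combination $J$ of these operators is skew-adjoint and satisfies $e^{J}\in\cG$. Multiplying out gives
\begin{align}
J_{ij}Z_k&=F_{ij}\ \text{ if } i\le k<j,\qquad J_{ij}Z_k=0\ \text{ otherwise},\label{eq:JZ}\\
J_{qj}F_{ip}&=\delta_{pq}F_{ij}\ \text{ if } p,q\in[n] \text{ both lie strictly between $i$ and $j$}.\label{eq:JF}
\end{align}

\section{Main Results}\label{sec:res}

All our lower bounds follow from the next theorem.

\begin{theorem}\label{thm:main}
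Let $\cI=\{k_1<\dots<k_r\}\subseteq[n]$. If a convex set $\cS$ realizes $\cI$, then
\begin{equation}\label{eq:main}
\xc_0(\cS)\ \ge\ (\sqrt2-1)\sum_{s=2}^{r}\sqrt{k_{s-1}\,(m-k_s)}.
\end{equation}
In particular, if $\cS$ realizes $[r]$, then $\xc_0(\cS)\ge\frac18(r-2)\sqrt{mr}$.
\end{theorem}

\begin{remark}[Idea of the proof]
In~\ref{E1}, we have $\Delta(P,Q)=\|(I-P)Q\|^2$ for $l\le k$, and $\Delta(P,Q)=\|P(I-Q)\|^2$ for $l\ge k$. The derivatives of these two factorizations are tensors of the form $x_jy_i$ and $x_iy_j$. Each has one flattening of rank one, but it is a different flattening in the two cases. We show that every small factorization behaves similarly: one flattening of its derivative has low rank for $l<k$, and another has low rank for $l>k$. A small factorization must also reuse most of its directions for different values of $k$ and $l$. On the reused directions both flattenings have low rank, and by Lemma~\ref{lem:tensor} such directions supply little of the curvature of $\Delta$.

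Passing to a generic point of a semialgebraic factorization is an idea from Scheiderer's work~\cite{Scheiderer}. The variation of kernels along a curved boundary was used to bound the size of formulations of the Euclidean ball in~\cite{Kummer,LiShu}.
\end{remark}

The proof of Theorem~\ref{thm:main} needs some preparation and three lemmas. Let $\cS$ realize $\cI$ and have a lift of size $N$. Since $f_P(z_P)=0$, Lemma~\ref{lem:fact} applies. The maps $a:=A^{1/2}$ and $b:=B^{1/2}$ are semialgebraic with values in $\Sym^N$, and
\begin{equation}\label{eq:fact}
\Delta(P,Q)=\|a(P)\,b(Q)\|^2+\textstyle\sum_c\ip{\alpha_c(P)}{\beta_c(Q)}\qquad\text{for all }P,Q\in\cO_\cI.
\end{equation}
Every term on the right is nonnegative. Hence, for all $g\in\cG$ and $k,l\in\cI$,
\begin{equation}\label{eq:zero}
a(gZ_k)\,b(gZ_l)=0\qquad\text{and}\qquad\ip{\alpha_c(gZ_k)}{\beta_c(gZ_l)}=0\ \text{ for all }c.
\end{equation}

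Call a point of $\cO_k$ \emph{regular} if it has a neighborhood on which all of $a,b,\alpha_c,\beta_c$ are $C^1$, and each of $\alpha_c,\beta_c$ vanishes either identically or nowhere. The regular points form a dense open set, by Lemma~\ref{lem:sa} and because the zero set of a continuous map has nowhere dense boundary. The orbit maps $g\mapsto gZ_k$ from $\cG$ to $\cO_k$ are continuous and open, so some $g_0\in\cG$ makes $g_0Z_k$ regular for every $k\in\cI$. Composing all the maps with $g_0$ preserves~\eqref{eq:fact}. We may therefore assume that $Z_k$ is regular for every $k\in\cI$.

For $s\in[r]$, let $a_s,b_s$ be the values of $a,b$ at $Z_{k_s}$, and let $Da_s,Db_s$ be their differentials there. For $i\in[n]$ and $j\in[m]$, define the symmetric matrices
\[
a_s^{i,j}:=Da_s[J_{ij}Z_{k_s}],\qquad b_s^{i,j}:=Db_s[J_{ij}Z_{k_s}].
\]
By~\eqref{eq:JZ}, both vanish unless $i\le k_s<j$.

\begin{lemma}\label{lem:local}
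Let $s,t\in[r]$. The following statements hold, and so do those obtained by exchanging $a$ and $b$.
\begin{enumerate}[label=(\roman*)]
\item\label{it:first} $a_sb_t=0$, and $a_s^{i,j}b_t+a_sb_t^{i,j}=0$ for all $i,j$.
\item\label{it:second} If $k_t<p\le k_s$ and $k_t<q\le k_s$, then $a_s^{q,j}\,b_t^{i,p}=-\delta_{pq}\,a_sb_t^{i,j}$ for all $i,j$.
\item\label{it:metric} If $t<s$, the matrices $\omega_j\,a_sb_t^{i,j}$ with $i\le k_t$ and $j>k_s$ are orthonormal, where $\omega_j:=1$ for $j\le n$ and $\omega_j:=\sqrt2$ for $j>n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\Delta$ is symmetric, the roles of $a$ and $b$ are interchangeable. Put $k:=k_s$ and $l:=k_t$. Part~\ref{it:first} follows by taking $g=e^{\tau J_{ij}}$ in~\eqref{eq:zero}, and computing the value and the derivative at $\tau=0$.

Consider Part~\ref{it:second}. If $i>l$, then $b_t^{i,p}=b_t^{i,j}=0$. If $j\le k$, then $a_s^{q,j}=0$ and $a_sb_t^{i,j}=-a_s^{i,j}b_t=0$. So assume $i\le l$ and $j>k$, and let
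\begin{equation}\label{eq:g}
g(\theta,\tau):=e^{\theta J_{qj}}e^{\tau J_{ip}}.
\end{equation}
By~\eqref{eq:JZ}, we have $J_{ip}Z_k=0$, $J_{qj}Z_l=0$ and $J_{ip}Z_l=F_{ip}$. Therefore
\begin{equation}\label{eq:motion}
g(\theta,\tau)Z_k=e^{\theta J_{qj}}Z_k,\qquad g(\theta,0)Z_l=Z_l,\qquad \partial_\tau\big|_{\tau=0}\,g(\theta,\tau)Z_l=e^{\theta J_{qj}}F_{ip}.
\end{equation}
In particular, $e^{\theta J_{qj}}F_{ip}$ is tangent to $\cO_l$ at $Z_l$ for every $\theta$. Differentiating~\eqref{eq:zero} at $\tau=0$ gives
\[
a(e^{\theta J_{qj}}Z_k)\;Db_t[e^{\theta J_{qj}}F_{ip}]=0 .
\]
Here $Db_t$ is a fixed linear map. Differentiating at $\theta=0$ and using~\eqref{eq:JF}, we obtain Part~\ref{it:second}.

For Part~\ref{it:metric}, choose real numbers $y_{ij}$ for $i\le l$ and $j>k$. Put $J:=\sum y_{ij}J_{ij}$, $Y:=\sum y_{ij}F_{ij}$ and $Q_\tau:=e^{\tau J}Z_l$. We have $JZ_k=JZ_l=Y$ and $\ip{Z_k}{Y}=0$. As $J$ is skew-adjoint and $a_sb_t=0$,
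\begin{equation}\label{eq:taylor}
\Delta(Z_k,Q_\tau)=\tfrac12\tau^2\|Y\|^2+o(\tau^2),\qquad \|a_s\,b(Q_\tau)\|^2=\tau^2\|a_sDb_t[Y]\|^2+o(\tau^2).
\end{equation}

We claim that $\ip{\alpha_c(Z_k)}{\beta_c(Q_\tau)}=o(\tau^2)$ for every $c$. This is clear if $\alpha_c$ vanishes near $Z_k$ or $\beta_c$ vanishes near $Z_l$. Otherwise, near these points we can write $\alpha_c=\alpha^0\cdot(1,\xi)$ and $\beta_c=\beta^0\cdot(1,-\eta)$, with $C^1$ maps satisfying $\alpha^0,\beta^0>0$ and $\|\xi\|,\|\eta\|\le1$. For $g$ near the identity, \eqref{eq:zero} gives $\ip{\xi(gZ_k)}{\eta(gZ_l)}=1$, and so
\begin{equation}\label{eq:xieta}
\xi(gZ_k)=\eta(gZ_l)\qquad\text{and}\qquad\|\eta(gZ_l)\|=1.
\end{equation}
Fix $i\le l$ and $j>k$, and take $g$ as in~\eqref{eq:g} with $p=q=k$. By~\eqref{eq:motion} and~\eqref{eq:xieta}, the vector $\eta(g(\theta,\tau)Z_l)$ does not depend on $\tau$. Hence the differential $D\eta$ at $Z_l$ satisfies $D\eta[e^{\theta J_{kj}}F_{ik}]=0$ for all small $\theta$. Differentiating in $\theta$ yields $D\eta[F_{ij}]=0$. Thus $D\eta[Y]=0$, and~\eqref{eq:xieta} gives
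\[
\ip{\alpha_c(Z_k)}{\beta_c(Q_\tau)}=\tfrac12\,\alpha^0(Z_k)\,\beta^0(Q_\tau)\,\|\eta(Z_l)-\eta(Q_\tau)\|^2=o(\tau^2),
\]
which proves the claim.

Now~\eqref{eq:fact} and~\eqref{eq:taylor} show that $\|\sum y_{ij}\,a_sb_t^{i,j}\|^2=\frac12\|Y\|^2=\sum y_{ij}^2/\omega_j^2$ for all $(y_{ij})$. This is Part~\ref{it:metric}.
\end{proof}

Let $\cA_s,\cB_s\subseteq\R^N$ be the ranges of $a_s,b_s$. We write $\cA_{<s}:=\sum_{t<s}\cA_t$, $\cA_{\ge s}:=\sum_{t\ge s}\cA_t$ and $\cA:=\sum_t\cA_t$, and likewise for $\cB$. An empty sum is $\{0\}$. By Lemma~\ref{lem:local}\ref{it:first}, $\cA$ is orthogonal to $\cB$, so
\begin{equation}\label{eq:dims}
\dim\cA+\dim\cB\le N.
\end{equation}
For $x=\sum_sa_sx_s\in\cA$ and $y=\sum_tb_ty_t\in\cB$, where $x_s,y_t\in\R^N$, define
\begin{equation}\label{eq:T}
T_{ij}(x,y):=\sum_{s,t}x_s^\top a_sb_t^{i,j}y_t
=x^\top\Big(\sum_tb_t^{i,j}y_t\Big)
=-\Big(\sum_sa_s^{i,j}x_s\Big)^{\!\top}y .
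\end{equation}
The last equality is Lemma~\ref{lem:local}\ref{it:first}. The last two expressions show that the value depends neither on the representation of $x$ nor on that of $y$. Thus each $T_{ij}$ is a single bilinear form on $\cA\times\cB$, common to all pairs $(s,t)$.

For subspaces $\cX\subseteq\cA$ and $\cY\subseteq\cB$, consider the four-way array $(T_{ij}(x,y))$, where $i\in[n]$, $j\in[m]$, and $x,y$ range over finite spanning families of $\cX,\cY$. Let
\begin{align*}
\rho(\cX,\cY)&:=\text{the rank of its flattening }(j,x)|(i,y),\\
\rho'(\cX,\cY)&:=\text{the rank of its flattening }(i,x)|(j,y).
\end{align*}
By bilinearity, these ranks do not depend on the spanning families, and they are monotone in $\cX$ and $\cY$. For $s\in[r+1]$, put
\[
\rho_s:=\rho(\cA_{\ge s},\cB_{<s}),\qquad\rho'_s:=\rho'(\cA_{<s},\cB_{\ge s}).
\]
Both numbers are zero for $s=1$ and $s=r+1$.

\begin{lemma}\label{lem:budget}
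We have $\sum_s\rho_s\le N$ and $\sum_s\rho'_s\le N$.
\end{lemma}

\begin{proof}
For $\mu\in\{2,\dots,r\}$, let $U_\mu$ be the matrix with $N$ columns obtained by stacking the matrices $a_s^{k_\mu,j}$ with $s\ge\mu$ and $j\in[m]$. Let $V_\mu$ be the matrix with $N$ rows obtained by placing side by side the matrices $b_t^{i,k_\mu}$ with $t<\mu$ and $i\in[n]$.

If $t<\nu\le\mu\le s$, then $k_t<k_\nu\le k_\mu\le k_s$. By Lemma~\ref{lem:local}\ref{it:second}, the block of $U_\mu V_\nu$ in position $((s,j),(t,i))$ is therefore $-\delta_{\mu\nu}\,a_sb_t^{i,j}$. Hence $U_\mu V_\nu=0$ for $\nu<\mu$. By~\eqref{eq:T}, the entries of $a_sb_t^{i,j}$ are the numbers $T_{ij}(x,y)$, where $x$ is a column of $a_s$ and $y$ is a column of $b_t$. Hence $U_\mu V_\mu$ has rank $\rho_\mu$.

The matrix $(U_\mu V_\nu)_{\mu,\nu}$ is thus block triangular, and its rank is at least $\sum_\mu\rho_\mu$. It factors through $\R^N$, so its rank is at most $N$. This proves the first inequality. The second follows by exchanging $a$ and $b$, because $b_ta_s^{i,j}=-(a_sb_t^{i,j})^\top$.
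\end{proof}

For $2\le s\le r$, the reused directions are the subspaces
\[
\cX_s:=\cA_s\cap\cA_{<s-1},\qquad\cY_s:=\cB_{s-1}\cap\cB_{\ge s+1}.
\]
Put $d_s:=\dim\cA_s-\dim\cX_s$ and $d'_s:=\dim\cB_{s-1}-\dim\cY_s$.

\begin{lemma}\label{lem:key}
For $2\le s\le r$, we have $k_{s-1}(m-k_s)\le\rho_s(\rho'_{s-1}+\rho'_{s+1})+d_sd'_s$.
\end{lemma}

\begin{proof}
For $i\le k_{s-1}$ and $j>k_s$, put $\psi_{ij}:=\omega_j\,a_sb_{s-1}^{i,j}$. These matrices are orthonormal by Lemma~\ref{lem:local}\ref{it:metric}, and
\begin{equation}\label{eq:psi}
v^\top\psi_{ij}\,v'=\omega_j\,T_{ij}(a_sv,\,b_{s-1}v')\qquad\text{for all }v,v'\in\R^N.
\end{equation}
Let $\Pi$ and $\Pi'$ be the orthogonal projectors of $\R^N$ onto $\{v:a_sv\in\cX_s\}$ and $\{v':b_{s-1}v'\in\cY_s\}$. Then $I-\Pi$ and $I-\Pi'$ have ranks $d_s$ and $d'_s$. Define
\[
\phi^1_{ij}:=\Pi\psi_{ij},\qquad\phi^2_{ij}:=(I-\Pi)\psi_{ij}\Pi',\qquad\phi^3_{ij}:=(I-\Pi)\psi_{ij}(I-\Pi').
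\]
These are the components of $\psi_{ij}$ in a fixed orthogonal decomposition of $\R^{N\times N}$. View $\phi^1,\phi^2,\phi^3$ as four-way arrays, with $\mu$ and $\nu$ indexing the rows and columns of the matrices. Since the $\psi_{ij}$ are orthonormal, the flattening $(i,j)|(\mu,\nu)$ of each array has operator norm at most $1$, and
\[
k_{s-1}(m-k_s)=\|\phi^1\|^2+\|\phi^2\|^2+\|\phi^3\|^2 .
\]
We bound the three terms separately. The factors $\omega_j$ only rescale rows or columns of a flattening, so they do not affect its rank.

By~\eqref{eq:psi}, $\phi^1$ is obtained by evaluating the forms $T_{ij}$ on $\cX_s\times\cB_{s-1}$. This product lies both in $\cA_{\ge s}\times\cB_{<s}$ and in $\cA_{<s-1}\times\cB_{\ge s-1}$. Lemma~\ref{lem:tensor} gives $\|\phi^1\|^2\le\rho_s\rho'_{s-1}$.

Likewise, $\phi^2$ is obtained by evaluating the forms $T_{ij}$ on $\cA_s\times\cY_s$. This product lies both in $\cA_{\ge s}\times\cB_{<s}$ and in $\cA_{<s+1}\times\cB_{\ge s+1}$. Hence $\|\phi^2\|^2\le\rho_s\rho'_{s+1}$.

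Lastly, the matrices $\phi^3_{ij}$ lie in a space of dimension $d_sd'_s$. So the flattening $(i,j)|(\mu,\nu)$ of $\phi^3$ has rank at most $d_sd'_s$. Its operator norm is at most $1$, and therefore $\|\phi^3\|^2\le d_sd'_s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We have
\[
d_s=\dim(\cA_s+\cA_{<s-1})-\dim\cA_{<s-1}\le\dim\cA_{<s+1}-\dim\cA_{<s-1},
\]
and similarly $d'_s\le\dim\cB_{\ge s-1}-\dim\cB_{\ge s+1}$. Telescoping and~\eqref{eq:dims} give $\sum_{s=2}^r(d_s+d'_s)\le2N$. By Lemmas~\ref{lem:budget} and~\ref{lem:key} and the Cauchy--Schwarz inequality,
\[
\sum_{s=2}^r\sqrt{k_{s-1}(m-k_s)}\le\sum_{s=2}^r\sqrt{\rho_s(\rho'_{s-1}+\rho'_{s+1})}+\sum_{s=2}^r\frac{d_s+d'_s}{2}\le\sqrt{N\cdot2N}+N .
\]
Since $(1+\sqrt2)^{-1}=\sqrt2-1$, this proves~\eqref{eq:main}.

Now let $\cI=[r]$, where we may assume $r\ge3$. We have $m-s\ge\frac mr(r-s)$ because $m\ge r$, and $\sqrt{(s-1)(r-s)}\le\frac{r-1}2$. Hence
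\[
\sum_{s=2}^r\sqrt{(s-1)(m-s)}\ge\sqrt{\frac mr}\cdot\frac{2}{r-1}\sum_{s=2}^r(s-1)(r-s)=\sqrt{\frac mr}\cdot\frac{2}{r-1}\binom r3=\frac{(r-2)\sqrt{mr}}{3}.
\]
The last assertion follows from $3(1+\sqrt2)<8$.
\end{proof}

\subsection{First Result: The Majorization Cone}

Along with $\cM$, we consider the cones that keep only some of the Ky Fan constraints. For $\cI\subseteq[n]$, let
\[
\cM_\cI:=\{(X,v)\in\V\times\R^\cI:\ \sigma_k(X)\le v_k\ \text{ for all }k\in\cI\}.
\]

\begin{theorem}\label{thm:cone}
Let $\kappa:=2$ in~\ref{E1} and $\kappa:=8$ in~\ref{E2}.
\begin{enumerate}[label=(\roman*)]
\item\label{it:M} The majorization cone satisfies
\[
\tfrac18(n-2)\sqrt{mn}\ \le\ \xc_0(\cM)\ \le\ \xc(\cM)\ \le\ \kappa\,n\sqrt{mn}.
\]
\item\label{it:MI} If $\cI$ consists of $r$ integers in $[\varepsilon n,(1-\varepsilon)n]$, where $\varepsilon>0$, then
\[
(\sqrt2-1)\,\varepsilon\,(r-1)\sqrt{mn}\ \le\ \xc_0(\cM_\cI)\ \le\ \xc(\cM_\cI)\ \le\ \kappa\,r\sqrt{mn}.
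\]
\end{enumerate}
\end{theorem}

We make two remarks before giving the proof.

\begin{remark}
For fixed $\varepsilon$, Part~\ref{it:MI} says that $r$ Ky Fan constraints on one matrix cost, up to a constant factor, as much as $r$ such constraints on unrelated matrices. For vectors, one sorting network serves all the constraints at once. The orbits are then finite, so there is nothing to differentiate and Lemma~\ref{lem:local} has no counterpart.
\end{remark}

\begin{remark}[Other symmetric cones]\label{rmk:sym}
Suppose that $\cS=\{z:\exists\,y\text{ s.t. }L(z,y)\in\cQ\}$, where $L$ is affine and $\cQ$ is a symmetric cone of rank $\vartheta$. By the classification in~\cite[Chapter~V]{FK}, $\cQ$ is a product of second-order cones and cones of the following kinds. A real, complex or quaternionic positive semidefinite cone of rank $p$ is given by a real matrix inequality of order $p$, $2p$ or $4p$. The exceptional cone has rank $3$, and is given by a matrix inequality of order $27$, namely positive semidefiniteness of the multiplication operator. Hence $\xc_0(\cS)\le9\vartheta$.

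So every formulation of $\cM$ over a symmetric cone has rank $\vartheta\ge(n-2)\sqrt{mn}/72$. The rank is the optimal barrier parameter of $\cQ$~\cite{GT}, which governs the standard iteration bound of interior-point methods.
\end{remark}

The upper bounds rest on the next lemma. In~\ref{E1} it is taken from~\cite[Section~4.2]{BTN}. In~\ref{E2} we first rearrange $X$ into a nearly square matrix. For $n=1$ this is the known device that gives the Euclidean ball in $\R^m$ a lift of size $O(\sqrt m)$; see~\cite{LiShu} for the tight bound in that case.

\begin{lemma}\label{lem:upper}
For every $k\in[n]$, we have $\xc(\cM_{\{k\}})\le\kappa\sqrt{mn}$.
\end{lemma}

\begin{proof}
In~\ref{E1}, $\sigma_k(X)\le v$ holds if and only if there are $\theta\in\R$ and $Y\in\Sym^n$ such that $Y\succeq0$, $Y+\theta I\succeq X$ and $k\theta+\tr Y=v$. This description has size $2n$.

In~\ref{E2}, $\sigma_k(X)\le v$ holds if and only if there are $\theta\in\R$ and $Y\in\V$ such that
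\begin{equation}\label{eq:split}
\|Y\|_{\rm op}\le\theta\qquad\text{and}\qquad\|X-Y\|_*\le v-k\theta.
\end{equation}
Sufficiency follows from the triangle inequality for $\sigma_k$. For necessity, take $\theta=\lambda_k(X)$, and obtain $Y$ from $X$ by truncating the singular values at $\theta$.

Let $h:=\lceil\sqrt{m/n}\,\rceil$ and $m':=\lceil m/h\rceil$. Given $Y\in\V$, pad it with zero rows, cut it into $h$ blocks $Y_1,\dots,Y_h\in\R^{m'\times n}$, and put $\tilde Y:=[Y_1\ \cdots\ Y_h]$. For $S\in\Sym^{hn}$, let $\ptr S\in\Sym^n$ be the sum of its $h$ diagonal blocks, so that $\ptr(\tilde Y^\top\tilde Y)=Y^\top Y$. We claim that
\begin{align}
\|Y\|_{\rm op}\le\theta\ &\Longleftrightarrow\ \exists\,S:\ \begin{bmatrix}\theta I&\tilde Y\\ \tilde Y^\top&S\end{bmatrix}\succeq0,\quad\ptr S=\theta I,\label{eq:op}\\
\|X\|_*\le\gamma\ &\Longleftrightarrow\ \exists\,R,R':\ \begin{bmatrix}R'&\tilde X\\ \tilde X^\top&I_h\otimes R\end{bmatrix}\succeq0,\quad\tr R+\tr R'=2\gamma.\label{eq:nuc}
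\end{align}
The equivalence~\eqref{eq:op} is clear for $\theta\le0$. For $\theta>0$, its matrix inequality means $S\succeq\tilde Y^\top\tilde Y/\theta$, and applying $\mathsf{ptr}$ gives $\theta^2I\succeq Y^\top Y$. Conversely, a feasible $S$ is obtained by adding $\theta I-Y^\top Y/\theta$ to the first diagonal block of $\tilde Y^\top\tilde Y/\theta$.

For the forward implication in~\eqref{eq:nuc}, take $R:=(X^\top X)^{1/2}$ and $R':=\tilde X(I_h\otimes R^\dagger)\tilde X^\top$, where $R^\dagger$ is the pseudoinverse. The rows of $X$ lie in the range of $R$, so the block matrix is positive semidefinite. Both traces equal $\|X\|_*$, and adding a nonnegative multiple of $I$ to $R'$ gives the trace equation. For the converse, let $\|Y\|_{\rm op}\le1$, and take the inner product of the block matrix in~\eqref{eq:nuc} with that in~\eqref{eq:op} for $-Y$ and $\theta=1$. This gives $2\gamma-2\ip XY\ge0$. Maximizing over $Y$ shows that $\|X\|_*\le\gamma$.

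Each of the two constraints in~\eqref{eq:split} thus needs one matrix inequality of order $m'+hn\le2\sqrt{mn}+n+1\le4\sqrt{mn}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cone}]
The upper bounds follow by applying Lemma~\ref{lem:upper} to each Ky Fan constraint. For $P\in\cO_k$ and $Q\in\cO_l$, put
\[
z_Q:=(Q,\one_l)\in\cM,\qquad f_P(X,u):=\ip{\one_k}{u}-\ip PX .
\]
By~\eqref{eq:kyfan}, $f_P\ge0$ on $\cM$, and $f_P(z_Q)=\Delta(P,Q)$. So $\cM$ realizes $[n]$, and Theorem~\ref{thm:main} gives Part~\ref{it:M}. In the same way, $\cM_\cI$ realizes $\cI$ through $z_Q:=(Q,(\min\{k,l\})_{k\in\cI})$ and $f_P(X,v):=v_k-\ip PX$. In Part~\ref{it:MI} we have $k_{s-1}\ge\varepsilon n$ and $m-k_s\ge\varepsilon m$, so the lower bound follows from~\eqref{eq:main}.
\end{proof}

\subsection{Second Result: Convex Hulls of Spectral Sets}\label{sec:second}

Theorem~\ref{thm:cone} leaves open whether $\conv\lambda^{-1}(\cC)$ might always have a smaller formulation that avoids $\cM$. We now rule this out. Let $n\ge6$, $r:=\lfloor n/2\rfloor$ and $w:=(r+1,r,\dots,2)\in\R^r$. For $l\in[r]$, define
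\[
w^l:=w-\one_l+\tfrac l2\,e_1\in\R^r,\qquad u^l:=(w^l,\one_l)\in\R^r\times\R^{n-r}.
\]
Consider the finite set and the polyhedron
\[
\cC_0:=\{u^1,\dots,u^r\},\qquad
\cC_1:=\{u\in\R^n:\ \ip{\one_k+\one_{r+k}}{u}\le\ip{\one_k+\one_r}{w}\ \text{ for all }k\in[r]\}.
\]

\begin{theorem}\label{thm:sets}
The following statements hold in~\ref{E1} and~\ref{E2}.
\begin{enumerate}[label=(\roman*)]
\item\label{it:all} For every $\cC\subseteq\R^n$ that meets $\cK$,
\[
\xc(\conv\lambda^{-1}(\cC))\le\xc(\conv(\cC\cap\cK))+\kappa\,n\sqrt{mn}.
\]
\item\label{it:hard} We have $\cC_0\subseteq\cC_1\cap\cK$, and every convex set $\cS$ with $\lambda^{-1}(\cC_0)\subseteq\cS\subseteq\lambda^{-1}(\cC_1)$ satisfies
\[
\xc_0(\cS)\ge\tfrac1{40}(n-5)\sqrt{mn}.
\]
This applies to $\conv\lambda^{-1}(\cC)$ and to its closure $\clconv\lambda^{-1}(\cC)$ whenever $\cC_0\subseteq\cC\subseteq\cC_1$.
\end{enumerate}
\end{theorem}

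\begin{remark}
The sets $\conv\cC_0$ and $\cC_1\cap\cK$ have linear formulations with $O(n)$ inequalities. So the convex hulls of both $\lambda^{-1}(\cC_0)$ and $\lambda^{-1}(\cC_1)$ have complexity $\Theta(n\sqrt{mn})$, and the additive term in Part~\ref{it:all} has the optimal order. In particular, the term $2n^2-2n-2$ in~\cite[Theorem~4.2]{SS} cannot be replaced by $o(n^2)$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:sets}]
Part~\ref{it:all} follows from~\eqref{eq:zhao} and Theorem~\ref{thm:cone}.

For Part~\ref{it:hard}, the leading $r$ entries of the spectrum will play the role of the variable $u$ in $\cM$. Each $w^l$ is non-increasing with entries at least $1$, so $u^l\in\cK$. For $k,l\in[r]$,
\begin{equation}\label{eq:w}
\ip{\one_k+\one_r}{w-w^l}=\big(\min\{k,l\}-\tfrac l2\big)+\big(l-\tfrac l2\big)=\min\{k,l\}.
\end{equation}
Hence $u^l$ satisfies all the constraints of $\cC_1$ with equality, and $\cC_0\subseteq\cC_1\cap\cK$. Moreover,
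\begin{equation}\label{eq:C1}
\lambda^{-1}(\cC_1)=\{X:\ \sigma_k(X)+\sigma_{r+k}(X)\le\ip{\one_k+\one_r}{w}\ \text{ for all }k\in[r]\}
\end{equation}
is closed and convex, which justifies the last sentence of the theorem.

Consider the system of the same type with dimensions $m-r$ and $n-r$, and denote its orbits by $\cO'_k$. Note that $r\le n-r$. For $k,l\in[r]$, $P\in\cO'_k$ and $Q\in\cO'_l$, put
\[
z_Q:=\operatorname{Diag}(w^l)\oplus Q,\qquad
f_P(X):=\ip{\one_k+\one_r}{w}-\ip{Z_k}{X}-\ip{I_r\oplus P}{X}.
\]
We have $\lambda(z_Q)=u^l$, so $z_Q\in\cS$. Since $I_r\oplus P\in\cO_{r+k}$, the function $f_P$ is nonnegative on $\cS$ by~\eqref{eq:kyfan} and~\eqref{eq:C1}. By~\eqref{eq:w},
\[
f_P(z_Q)=\ip{\one_k+\one_r}{w-w^l}-\ip PQ=\min\{k,l\}-\ip PQ .
\]
Thus $\cS$ realizes $[r]$ in the smaller system, and Theorem~\ref{thm:main} gives $\xc_0(\cS)\ge\frac18(r-2)\sqrt{(m-r)r}$. Finally, $r-2\ge(n-5)/2$, $m-r\ge m/2$ and $r\ge n/3$. The bound follows because $16\sqrt6<40$.
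\end{proof}

\subsection{Consequences of Section~\ref{sec:second} for Invariant Sets}

Call a subset of $\R^n$ \emph{invariant} if it is closed under permutations in~\ref{E1}, and under permutations and sign changes in~\ref{E2}. For an invariant set $\cC$, the transfer principle states that $\conv\lambda^{-1}(\cC)=\lambda^{-1}(\conv\cC)$; see~\cite{KTR} and~\cite[Corollary~3.3]{Zhao}. The next corollary shows that the size of a formulation does not transfer, even up to logarithmic factors.

\begin{corollary}\label{cor:transfer}
For every $n\ge6$ there is an explicit invariant polytope $\cP\subseteq\R^n$ that is the projection of a polyhedron with $O(n\log n)$ facets, while $\xc_0(\lambda^{-1}(\cP))$ and $\xc(\lambda^{-1}(\cP))$ are both $\Theta(n\sqrt{mn})$.
\end{corollary}

\begin{proof}
Let $\cC$ be the smallest invariant set containing $\cC_0$, and let $\cP:=\conv\cC$. Theorems~4 and~5 of~\cite{KP} state, after reversing the order of the coordinates, the following. If a polytope contained in $\cK$ has a linear formulation with $p$ inequalities, then the smallest invariant convex set containing it has one with $p+O(n\log n)$ inequalities. Applying this to $\conv\cC_0$, with $p=r$, gives the first assertion. Since $\cC\cap\cK=\cC_0$, the transfer principle gives $\lambda^{-1}(\cP)=\conv\lambda^{-1}(\cC_0)$. The second assertion now follows from Theorem~\ref{thm:sets}.
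\end{proof}

\begin{remark}
Our lower bounds concern exact formulations, and the sets in Theorem~\ref{thm:sets} use about $n/2$ orbits. We do not know whether the convex hull of a single orbit in~\ref{E1}, such as $\conv\lambda^{-1}((n,\dots,1))$, can require size $\Omega(n^2)$.
\end{remark}

\appendix
\section{Proof of Lemma~\ref{lem:fact}}\label{app}

Put $\cQ:=\Sym^N_+\times\prod_c\cL_c$, and collect the affine maps of the lift into one map $\bar L$. Then $\cS$ is the projection of the convex set $\cT:=\bar L^{-1}(\cQ)$. Let $\cF$ be the smallest face of $\cQ$ that contains $\bar L(\cT)$. The set $\bar L(\cT)$ meets the relative interior of $\cF$, and $\bar L$ maps $\aff\cT$ into the span of $\cF$. The face $\cF$ is a product of faces of the factors of $\cQ$. Each of these is, up to isometry, a positive semidefinite cone, a second-order cone, a ray or $\{0\}$. Hence $\cF$ is self-dual in its span.

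For $P\in\cO$, the conic program
\[
\min\{f_P(z):\ (z,y)\in\aff\cT,\ \bar L(z,y)\in\cF\}
\]
is strictly feasible relative to the span of $\cF$, and its optimal value is $0$. By strong conic duality there is $\Lambda\in\cF\subseteq\cQ$ such that the affine function $f_P(z)-\ip{\Lambda}{\bar L(z,y)}$ has infimum $0$ on $\aff\cT$. This function therefore vanishes on $\aff\cT$. Consequently, the semialgebraic set-valued maps
\[
P\mapsto\{\Lambda\in\cQ:\ f_P(z)=\ip{\Lambda}{\bar L(z,y)}\ \text{ for all }(z,y)\in\cT\},\qquad
Q\mapsto\{\bar L(z_Q,y):\ (z_Q,y)\in\cT\}
\]
have nonempty values in $\cQ$. By Lemma~\ref{lem:sa} they have semialgebraic selections. The components of these selections are the required maps $(A,(\alpha_c)_c)$ and $(B,(\beta_c)_c)$. \qed

\end{document}
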